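# Critical price regularity for the convergence of penalized controls under state and input constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines when the controls produced by an interior penalty method converge uniformly inside a boundary arc, if the cost is affine in the control. The system is smooth, linear, single-input single-output and of relative degree $r$. The running cost is $c(t)u+q(t,y)$ with $q$ smooth and convex in $y$, and the problem has a unique solution and a strictly feasible control. On the arc, the optimal control is unsaturated, the price $c$ is $C^r$, and the multipliers have a positive density. Suppose that the output penalty grows like the distance to the bound to the power $-p$, and that the input and output penalties have the same weight. Then the controls converge locally uniformly on the arc if and only if $c$ is locally in the little Hölder–Zygmund class of order $2r(p+1)/(p+2)$. For rougher prices of fractional Brownian type, the controls almost surely approach the input bounds in measure. A larger weight on the input penalty restores convergence, and its required order is found.**

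## I. INTRODUCTION

This paper studies the interior penalty method of Malisani, Chaplais and Petit [1] when the cost is not strongly convex. The method replaces the bounds on the input $u$ and the output $y$ by two penalties with a common weight $\epsilon$. To keep trajectories interior, [1] prescribes an output penalty growing like the distance to the bound to the power $-p$, with $p=n_y/2$ and $n_y>2$. For the convergence of the controls, it appeals to strong convexity.

Strong convexity fails when the cost is that of energy bought at a price $c(t)$, a natural cost for the building application that motivates [1]. Along a boundary arc, the two penalties then compete. The output penalty makes the distance to the bound follow every fluctuation of the multiplier. Only the input penalty resists the oscillations of $u$ that this requires. We ask how regular the price must be, for a given exponent $n_y$, for the controls to converge.

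Interior penalties in optimal control go back to [2]. The convergence results for controls in [3], [4], [5] rely on strong convexity, and the function space theory of [6] is set in a coercive framework. The closest results without strong convexity are those of Malisani [7], [8], which state the $L^1$ convergence of subsequences for logarithmic penalties. Azmi and De Marchi [9] treat logarithmic and power barriers in Hilbert spaces, with further convergence results under convexity or strong convexity. The distinction between weak and strong convergence of regularized controls also appears in [10]. To our knowledge, none of these works gives a necessary condition for convergence, or relates the penalty exponent to the regularity of the data.

We answer the question on *regular* boundary arcs (Definition 1 below). There, the control error is bounded above and below by a truncated modulus of smoothness of $c$, up to a vanishing remainder (Theorem 1). With the equal weights of [1], the critical order of regularity is
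$$k^*=2r\,\frac{p+1}{p+2}=2r\,\frac{n_y+2}{n_y+4},$$
whatever the exponent of the input penalty (Theorem 2). For sufficiently rough prices, the controls oscillate between their two bounds throughout the arc (Theorem 3). This happens for a double integrator with a $C^2$ price and every exponent $n_y>2$. Hence the $L^1$ convergence stated in [7], [8] does not extend to the penalties of [1]. No assumption is made on the number or order of the arcs elsewhere, and no claim is made at junction times.

The equivalences are in the spirit of the direct and inverse theorems of approximation theory [11] and of the converse results for Tikhonov regularization [12]. The proofs use the homotopy of [1], Steklov averages [11], and the Caccioppoli and hole-filling techniques of elliptic regularity [13].

Section II presents the problem. Section III bounds the penalized solution on an arc. Section IV relates the control error to the price, in both directions. Section V contains the main results and a rule for the weights. Section VI treats an example, and Section VII concludes. The longer proofs are in the Appendix.

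## II. PRESENTATION OF THE PROBLEM

### A. Constrained problem and notations

Consider
$$\min_{u\in U^{\rm ad}}\Big[J(u)=\int_0^1 c(t)u+q(t,y^u)\,dt\Big],\tag{1}$$
$$\dot x=A(t)x+B(t)u,\qquad x(0)=x_0,\qquad y^u=C(t)x,$$
where $U^{\rm ad}=\{u:\|u\|_\infty\le1,\ \|y^u\|_\infty\le1\}$. The data $A,B,C,q$ are $C^\infty$, $q$ is convex in $y$, and $c\in L^\infty$. A cost linear in $x$ can be absorbed in $c$. Write $y^u=y^0+Su$, where
$$(Su)(t)=\int_0^t\kappa(t,\tau)u(\tau)\,d\tau,\qquad (S^*\mu)(\tau)=\int_{[\tau,1]}\kappa(t,\tau)\,\mu(dt).$$

*Assumption 1 (relative degree $r\ge1$):* $\kappa(t,\tau)=(t-\tau)^{r-1}\kappa_1(t,\tau)$, with $\kappa_1$ smooth and $\kappa_1(t,t)\neq0$ on $[0,1]$.

*Assumption 2 (uniqueness, accessibility):* Problem (1) has a unique solution $u^*$, with output $y^*$. Some control $u^\circ$, with output $y^\circ$, satisfies $\|u^\circ\|_\infty<1$ and $\|y^\circ\|_\infty<1$.

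Differentiating $z=Su$ $r$ times gives a Volterra equation of the second kind for $u$. Solving it and integrating by parts $r$ times yields
$$S^{-1}=L+W\tag{2}$$
on the functions of $W^{r,\infty}$ whose derivatives of order less than $r$ vanish at $0$. Here $L$ is a differential operator of order $r$ with smooth coefficients and nonvanishing leading coefficient. The operator $W$ is a Volterra operator with smooth kernel. Their formal adjoints are $L^*$ and $W^*$.

A *multiplier* is a signed measure $\mu$ on $[0,1]$ such that $\int y^*d\mu=|\mu|([0,1])$ and
$$\sigma^*u^*=|\sigma^*|\ \text{ a.e.},\qquad\text{where }\ \sigma^*=-c-S^*\big(\mu+q_y(\cdot,y^*)\big).$$
If $y^*=1$ on an open interval, then $u^*$ is smooth there by (2). If also $|u^*|<1$ and $c$ is $C^r$ there, every multiplier has a continuous density on that interval (Appendix B).

*Definition 1:* An open interval $I\subset(0,1)$ is a *regular arc* if $y^*=1$ and $|u^*|<1$ on $I$, $c\in C^r(I)$, and every multiplier has a positive density on $I$.

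Arcs on the lower bound are symmetric. The letter $K$ denotes a compact subinterval of $I$, $\|\cdot\|_K$ is the supremum norm on $K$, and $K\Subset K'$ means $K\subset\operatorname{int}K'$. The relations $\lesssim$ and $\asymp$ hold for small $\epsilon$, with positive constants independent of $\epsilon$. The regularity of the price is measured by
$$\omega(H;K)=\sup\big\{|\Delta_\xi^{2r}c(t)|:\ 0<\xi\le H,\ [t,t+2r\xi]\subset K\big\},$$
where $\Delta_\xi$ is the forward difference. For $0<k<2r$, the conditions $\omega=O(H^k)$ and $\omega=o(H^k)$ define the Hölder–Zygmund class of order $k$ and its little version. Since $c\in C^r(I)$, one always has $\omega(H;K)=o(H^r)$.

### B. Penalized problem

*Assumption 3 (penalties):* The functions $\gamma_y,\gamma_u$ are even, convex and $C^\infty$ on $(-1,1)$. The function $\psi=\gamma_u'$ satisfies $\psi'>0$ and $\psi(1^-)=+\infty$. For some $p\ge0$ and $g_0>0$,
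$$\partial_d^j\big[\gamma_y'(1-d)\big]\sim g_0\,\partial_d^j\big[d^{-p-1}\big]\qquad(d\downarrow0,\ \ 0\le j\le r).$$

The penalties of [1],
$$\gamma_y(y)=\Big(\frac1{\sqrt{1-y^2}}-\frac12\Big)^{n_y},\qquad \gamma_u(u)=\Big(\frac1{\sqrt{1-u^2}}-\frac12\Big)^{n_u},\tag{3}$$
satisfy Assumption 3 with $p=n_y/2$ whenever $n_y,n_u\ge1$. Logarithmic penalties satisfy it with $p=0$. We extend the penalties to $\pm1$ by their limits, and allow two weights:
$$\min_{u\in U^{\rm ad}}\ J(u)+\int_0^1\epsilon\gamma_y(y^u)+\eta\gamma_u(u)\,dt.\tag{4}$$
Define a distance $\delta$ and a time scale $h$ by
$$\delta=(g_0\epsilon)^{1/(p+1)},\qquad h=(\eta\delta)^{1/(2r)}.$$
Assumptions 1–3 and the condition $0<\eta=\eta(\epsilon)\lesssim\delta$ are in force throughout. The choice made in [1] is $\eta=\epsilon$.

*Lemma 1:* Problem (4) has a unique solution $u_\epsilon$, with output $y_\epsilon$, and $\|y_\epsilon\|_\infty<1$. Set
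$$\sigma_\epsilon=\eta\psi(u_\epsilon),\qquad\lambda_\epsilon=\epsilon\gamma_y'(y_\epsilon),\qquad\nu_\epsilon=\lambda_\epsilon+q_y(\cdot,y_\epsilon).$$
Then $\|\lambda_\epsilon\|_{L^1}\lesssim1$ and
$$c+\sigma_\epsilon+S^*\nu_\epsilon=0.\tag{5}$$
As $\epsilon\to0$, $u_\epsilon\to u^*$ weakly-$*$, and
$$\rho_\epsilon:=\delta+\|y_\epsilon-y^*\|_\infty\to0.$$
Every sequence $\epsilon\to0$ has a subsequence along which $\lambda_\epsilon$ tends weakly-$*$ to a multiplier and $\sigma_\epsilon$ tends in $L^1$ to the corresponding $\sigma^*$.

*Proof:* See Appendix A. ■

From now on $I$ is a regular arc. Put $d=1-y_\epsilon$ and $G(D)=\epsilon\gamma_y'(1-\delta D)$, so that $\lambda_\epsilon=G(d/\delta)$. The function $G$ is nonincreasing. By Assumption 3, it tends to $D^{-p-1}$ in $C^r$ on compact subsets of $(0,\infty)$.

*Lemma 2:* On $I$,
$$Ld=a_\epsilon-u_\epsilon,\qquad L^*\sigma_\epsilon+\lambda_\epsilon=-L^*c+e_\epsilon,\tag{6}$$
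where $\|a_\epsilon-u^*\|_I\lesssim\rho_\epsilon$ and $\|e_\epsilon\|_{W^{r,\infty}}\lesssim1$. Moreover, $-L^*c+e_\epsilon\asymp1$ on every $K$, and $\sigma_\epsilon\to0$ in $L^1(I)$.

*Proof:* See Appendix B. ■

## III. FROM GLOBAL CONVERGENCE TO LOCAL BOUNDS

The input is not known in advance to stay away from saturation, so (6) cannot yet be linearized. We compare its solution with an explicit one, built from a smoothed price.

We use four standard inequalities. Let $P$ be an interval of length $R\le1$, and let $\langle f\rangle_P$ be the mean of $|f|$ on $P$. Rescaling and Ehrling's lemma give, for every $\theta>0$,
$$\sum_{j<r}R^j\|f^{(j)}\|_P\le\theta R^r\|Lf\|_P+C_\theta\langle f\rangle_P,\tag{7}$$
$$\|f\|_P\lesssim\langle f\rangle_P+R^r\langle L^*f\rangle_P,\tag{8}$$
$$\sum_{j<r}R^j\|f^{(j)}\|_{L^2(P)}\lesssim R^r\|Lf\|_{L^2(P)}+\|f\|_{L^2(P)}.\tag{9}$$
If $f$ takes values in a fixed compact interval on which $F$ has $r$ bounded derivatives, the chain rule and interpolation of derivatives give
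$$\|F(f)\|_{W^{r,\infty}(K)}\lesssim1+\|f\|_{W^{r,\infty}(K)}.\tag{10}$$

### A. Comparison method

Fix $K\Subset K_1\Subset K_2\Subset K'$ and a scale $H=H(\epsilon)\to0$. Let $\varphi$ be the $2r$-fold convolution of the uniform density on $[0,1/(2r)]$. The Steklov average
$$c_H(t)=c(t)-\int\varphi(s)\,\Delta^{2r}_{Hs}c(t)\,ds$$
tends to $c$ in $C^r(K_2)$, and satisfies [11, Ch. 6]
$$\|c-c_H\|_{K_2}+H^{2r}\|c_H^{(2r)}\|_{K_2}\lesssim\omega(H;K').$$
On $K_2$, set $\bar c=c_H+\eta\psi(u^*)$ and
$$\bar\sigma=\bar c-c,\qquad\bar\lambda=-L^*\bar c+e_\epsilon,\qquad\bar d=\delta G^{-1}(\bar\lambda),\qquad\bar u=a_\epsilon-L\bar d.$$
By Lemma 2, $\bar\lambda\asymp1$. Thus $\bar d$ is well defined and $\bar d\asymp\delta$. Put
$$\vartheta=\delta H^{-2r}\omega(H;K').$$
Since $\|\bar\lambda\|_{W^{r,\infty}}\lesssim1+\vartheta/\delta$, inequality (10) gives $\|\bar d\|_{W^{r,\infty}}\lesssim\delta+\vartheta$. Therefore
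$$\|\bar u-u^*\|_{K_2}\lesssim\vartheta+\rho_\epsilon,\qquad\|\bar\sigma-\eta\psi(u^*)\|_{K_2}\lesssim\omega(H;K').\tag{11}$$
Let $2\beta=1-\|u^*\|_{K'}$. Fix $\vartheta_0>0$ so small that $\vartheta\le\vartheta_0$ implies $|\bar u|\le1-\beta$ for small $\epsilon$.

The differences
$$\tilde d=d-\bar d,\qquad\tilde u=u_\epsilon-\bar u,\qquad\tilde\sigma=\sigma_\epsilon-\bar\sigma,\qquad\tilde\lambda=\bar\lambda-\lambda_\epsilon$$
satisfy $L\tilde d=-\tilde u$ and $L^*\tilde\sigma=\tilde\lambda$. Monotonicity of $G$ gives $\Pi:=\tilde\lambda\tilde d\ge0$. For a smooth cutoff $\zeta$ supported in $K_2$, integration by parts gives
$$\int\zeta\,(\Pi+\tilde\sigma\tilde u)=\int\tilde\sigma\,[L,\zeta]\tilde d,\qquad[L,\zeta]f=L(\zeta f)-\zeta Lf.\tag{12}$$

### B. Bounds on the input penalty and on the distance to the constraint

In the next statement, $\epsilon$ may range over any set accumulating at $0$.

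*Proposition 1:* Suppose that $\vartheta\le\vartheta_0$, and that $M=M(\epsilon)$ satisfies $\eta+\omega(H;K')\lesssim M\lesssim\delta$. Then
$$\|\sigma_\epsilon\|_{K_1}\lesssim M,\qquad\|\tilde d\|_{K_1}\lesssim(M\delta)^{1/2}.$$
Moreover, for some $R_1\asymp(M\delta)^{1/(2r)}$, the mean of $\lambda_\epsilon$ on $[t_0-R_1,t_0+R_1]$ is bounded uniformly in $t_0\in K_1$ and $\epsilon$.

*Proof:* See Appendix C. ■

*Proposition 2:* On every $K$, one has $d\asymp\delta$ and
$$\|(S^*\nu_\epsilon)^{(2r)}\|_K\lesssim\delta^{-1}\big(\|u_\epsilon-u^*\|_K+\rho_\epsilon\big).\tag{13}$$

*Proof:* Take $H=\delta^{1/r}$ and $M=\delta$. Then $\omega(H;K')=o(\delta)$ and $\vartheta\to0$. Proposition 1 gives $d\lesssim\delta$ on $K_1$, with $R_1\asymp\delta^{1/r}$.

Let $t_0\in K$. Since $|Ld|\lesssim1$, one has $|d'|\lesssim\delta/R_1$ on $[t_0-R_1,t_0+R_1]$. This follows from (7) if $r\ge2$, and is immediate if $r=1$. Also $\lambda_\epsilon\gtrsim\delta/d$ there. The bound on the mean of $\lambda_\epsilon$ thus gives
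$$\int_0^1\frac{ds}{d(t_0)/\delta+s}\lesssim1,$$
which forces $d(t_0)\gtrsim\delta$.

Now (7) on $K$ and (10) yield
$$\|\lambda_\epsilon\|_{W^{r,\infty}(K)}\lesssim1+\|d/\delta\|_{W^{r,\infty}(K)}\lesssim1+\delta^{-1}\|Ld\|_K.$$
The term $q_y(\cdot,y_\epsilon)$ is bounded in $W^{r,\infty}$. By Assumption 1, $\|(S^*\nu)^{(2r)}\|_K\lesssim\|\nu\|_{W^{r,\infty}(K)}+\|\nu\|_{L^1(0,1)}$. The first equation in (6) then gives (13). ■

## IV. CONTROL ERROR AND REGULARITY OF THE PRICE

*Proposition 3 (direct estimate):* For small $\epsilon$, if $\omega(h;K')\le\vartheta_0\eta$, then
$$\|u_\epsilon-u^*\|_K\lesssim\omega(h;K')/\eta+\rho_\epsilon.$$

*Proof:* See Appendix D. ■

*Proposition 4 (inverse estimate):* Uniformly in $H>0$,
$$\omega(H;K)\lesssim\eta\|\psi(u_\epsilon)-\psi(u^*)\|_K+\delta^{-1}H^{2r}\big(\|u_\epsilon-u^*\|_K+\rho_\epsilon\big).\tag{14}$$

*Proof:* By (5),
$$c=-\eta\big(\psi(u_\epsilon)-\psi(u^*)\big)-\big(\eta\psi(u^*)+S^*\nu_\epsilon\big).$$
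Apply $\Delta_\xi^{2r}$. Bound the first term by its supremum, and the second by its derivative of order $2r$. Then use (13), the smoothness of $u^*$ on $I$, and $\eta\lesssim\rho_\epsilon/\delta$. ■

## V. MAIN RESULTS AND CHOICE OF THE WEIGHTS

### A. Convergence criterion

*Theorem 1:* Under Assumptions 1–3 and $\eta\lesssim\delta$, let $I$ be a regular arc and $K\Subset K'$. Put $Q_\epsilon(K)=\min\{1,\omega(h;K)/\eta\}$. Then
$$Q_\epsilon(K)\lesssim\|u_\epsilon-u^*\|_K+\rho_\epsilon\lesssim Q_\epsilon(K')+\rho_\epsilon.$$
In particular, $u_\epsilon\to u^*$ locally uniformly on $I$ if and only if $\omega(h;K)=o(\eta)$ for every $K$.

*Proof:* If $\|u_\epsilon-u^*\|_K>\beta$, the first inequality is trivial. Otherwise both controls lie in a fixed interval on which $\psi$ is Lipschitz, and it follows from (14) with $H=h$. The second inequality is trivial if $\omega(h;K')>\vartheta_0\eta$. Otherwise it is Proposition 3. ■

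*Theorem 2:* Under Assumptions 1–3, let $\eta=\epsilon$, let $I$ be a regular arc, and put $k^*=2r(p+1)/(p+2)$.

1. $u_\epsilon\to u^*$ locally uniformly on $I$ if and only if $\omega(H;K)=o(H^{k^*})$ for every $K$.
2. Let $r\le k\le k^*$. One has $\omega(H;K)=O(H^k)$ for every $K$ if and only if, for every $K$,
$$\|\gamma_u'(u_\epsilon)\|_K=O\big(\delta^{\,k/(2r-k)-p-1}\big).$$
3. In particular, $\limsup_{\epsilon\to0}\|u_\epsilon\|_K<1$ for every $K$ if and only if $\omega(H;K)=O(H^{k^*})$ for every $K$.

*Proof:* Here $\eta=\delta^{p+1}/g_0$ is a constant multiple of $h^{k^*}$, and $h$ takes all small positive values. So item 1 follows from Theorem 1.

For item 2, put $M=\delta^{k/(2r-k)}$. The exponent lies in $[1,p+1]$, hence $\eta\lesssim M\lesssim\delta$. If $\omega(H;K')\le C_0H^k$ for small $H$, choose
$$H=(C_0\delta/\vartheta_0)^{1/(2r-k)}.\tag{15}$$
Then $\vartheta\le\vartheta_0$ and $\omega(H;K')\lesssim M$. Proposition 1 gives $\|\sigma_\epsilon\|_K\lesssim M$, which is the stated bound. Conversely, if $\|\sigma_\epsilon\|_K\lesssim M$, then (14) with $H^{2r-k}=\delta$ gives $\omega(H;K)\lesssim M+H^{2r}/\delta=2H^k$.

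Item 3 is the case $k=k^*$, in which $k/(2r-k)=p+1$. ■

Item 3 decides, locally on the arc, when the input margin in Condition (C1) of [1] is uniform in $\epsilon$. For $p=0$ one has $k^*=r$, and the criterion holds on every regular arc. As the output penalty gets steeper, $k^*$ increases to $2r$.

### B. Oscillations below the critical regularity

For $\tau=(\tau_0,\dots,\tau_{2r})\in[0,1]^{2r+1}$ with distinct entries, consider the divided difference
$$\Delta_{H,\tau}c(t)=\sum_{i=0}^{2r}\frac{c(t+H\tau_i)}{\prod_{j\ne i}(\tau_i-\tau_j)}.$$
Call the price *rough* if, for almost every $(t,\tau)$,
$$H^{-k^*}|\Delta_{H,\tau}c(t)|\to\infty\quad\text{as }H=2^{-n}\to0.$$

*Lemma 3:* Let $k\in(r,k^*)$ be a non-integer and $m=\lfloor k\rfloor$. Let $c=c_0+X$, where $c_0$ is deterministic and $X^{(m)}$ is a nonzero multiple of a fractional Brownian motion of index $k-m$. Then $c$ is almost surely rough.

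*Proof:* Since $m<2r$, the divided difference annihilates polynomials of degree at most $m$. By Taylor's formula,
$$\Delta_{H,\tau}X(t)=H^m\int_0^1\phi_\tau(s)X^{(m)}(t+Hs)\,ds,$$
where $\phi_\tau$ is bounded, nonzero and of mean zero. By stationarity of increments and self-similarity, this is a Gaussian variable of variance $v(\tau)H^{2k}$. The spectral density of fractional Brownian motion is positive, so $v(\tau)>0$. Hence, for every integer $N\ge1$,
$$\mathbb P\big(|\Delta_{H,\tau}c(t)|\le NH^{k^*}\big)\le N\,v(\tau)^{-1/2}H^{k^*-k}.$$
This is summable over $H=2^{-n}$. The Borel–Cantelli lemma and Fubini's theorem conclude. ■

*Theorem 3:* Under Assumptions 1–3, let $\eta=\epsilon$, let $I$ be a regular arc, and let $c$ be rough. Then $|u_\epsilon|\to1$ in measure on $I$, and
$$\int_I|u_\epsilon-u^*|\,dt\ \longrightarrow\ \int_I\big(1-(u^*)^2\big)\,dt>0.$$
If also $\omega(H;K')=O(H^k)$ for some $k\in[r,k^*]$, then $u_\epsilon$ changes sign $\gtrsim\delta^{-1/(2r-k)}$ times on each $K\Subset K'$.

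*Proof:* Fix $K\Subset K'$ and $\theta>0$, and let $Z=\{t\in K':|u_\epsilon(t)|\le1-\theta\}$. Choose $H=2^{-n}$ with $h\le H<2h$.

Suppose that $t\in K$ and that all the nodes $t+H\tau_i$ lie in $Z$. At these nodes $|\sigma_\epsilon|\lesssim\eta$. So (5) and (13) give
$$|\Delta_{H,\tau}c(t)|\le C_\tau\big(\eta+H^{2r}/\delta\big)\lesssim C_\tau H^{k^*},$$
with $C_\tau$ independent of $\epsilon$. By roughness and dominated convergence, the measure of the set of such pairs $(t,\tau)$ tends to zero. That measure equals
$$\int_K\Big(\frac{\operatorname{meas}(Z\cap[t,t+H])}{H}\Big)^{2r+1}dt.$$
By Hölder's inequality, the same integral with exponent $1$ tends to zero. It is at least $\operatorname{meas}(Z\cap K)-H$. Thus $|u_\epsilon|\to1$ in measure.

For $u=\pm1$ one has $|u-u^*|=1-uu^*$. The limit of the $L^1$ error therefore follows from the weak convergence of $u_\epsilon$.

For the last claim, take $H$ and $M$ as in (15). Proposition 1 gives $\|\tilde d\|_K\lesssim H^r$. Cut $K$ into intervals $P$ of length $TH$, discarding a remainder. Let $0\le\chi\le1$ be a fixed smooth bump rescaled to $P$. With constants independent of $T$,
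$$\Big|\int\chi\tilde u\Big|=\Big|\int\tilde d\,L^*\chi\Big|\lesssim T^{-r}\operatorname{meas}(P).$$
If $u_\epsilon$ keeps the sign $s$ on $P$, then $s\tilde u\ge\beta-(1-|u_\epsilon|)$ there. For a large fixed $T$, this forces $\langle1-|u_\epsilon|\rangle_P\gtrsim1$. Only a vanishing proportion of the intervals can have this property. ■

### C. Choice of the weights

*Corollary 1:* Under Assumptions 1–3, choose $\eta\asymp\epsilon^{1/(p+1)}$. Then $u_\epsilon\to u^*$ locally uniformly on every regular arc. If $(1-|u|)|\gamma_u'(u)|$ is bounded, as for a logarithmic input penalty, then also $J(u_\epsilon)-J(u^*)\lesssim\epsilon^{1/(p+1)}$.

*Proof:* Here $h^r\asymp\eta$, so $\omega(h;K)=o(h^r)=o(\eta)$ and Theorem 1 applies. By convexity and (5),
$$J(u_\epsilon)-J(u^*)\le\int_0^1|\sigma_\epsilon|(1-|u_\epsilon|)+|\lambda_\epsilon|(1-|y_\epsilon|)\,dt.$$
The first term contributes $O(\eta)$. Since $(1-|y|)|\gamma_y'(y)|\lesssim1+|\gamma_y'(y)|^{p/(p+1)}$, Jensen's inequality and $\|\lambda_\epsilon\|_{L^1}\lesssim1$ bound the second contribution by $O(\delta)$. ■

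The example below shows that the order of this weight cannot be lowered.

## VI. EXAMPLE

Consider the double integrator
$$\ddot y=64u,\qquad y(0)=\dot y(0)=0,\qquad J=-\int_0^1w(t)y\,dt,$$
where $w$ is continuous and positive. This is (1) with $q=0$ and the $C^2$ price $c=-S^*w$, for which $c''=-64w$. One has $r=2$, $L=\frac1{64}\partial_t^2$ and $W=0$. The control $u^\circ=0$ is strictly feasible.

Let $u^*$ equal $1$ on $(0,\frac18)$, $-1$ on $(\frac18,\frac14)$, and $0$ afterwards. Its output equals $1$ on $[\frac14,1]$. Every admissible output satisfies $y\le y^*$. This is clear on $[0,\frac18]$ and $[\frac14,1]$, and $y-y^*$ is convex in between. So $u^*$ is the unique solution. On $I=(\frac14,1)$ every multiplier has the density $-L^*c=w$, and $I$ is a regular arc.

*Equal weights.* Use the penalties (3) with $\eta=\epsilon$ and $n_y,n_u\ge1$. Let $w$ be $1$ plus a Brownian motion, conditioned to stay positive on $[0,1]$, an event of positive probability. Almost surely $\omega(H;K)=O(H^k)$ for all $k<5/2$. Also $k^*>5/2$ exactly when $n_y>4/3$. Theorems 2 and 3 and Lemma 3 give, almost surely:

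- If $n_y<4/3$, then $u_\epsilon\to0$ locally uniformly on $I$.
- If $n_y>4/3$, then $|u_\epsilon|\to1$ in measure on $I$, although $u^*=0$ there.

The second case contains the whole range $n_y>2$ of [1]. For the value $n_y=3$ used in [1], the number of sign changes is $\gtrsim\epsilon^{-a}$ for every $a<4/15$.

*Sharpness of Corollary 1.* Take any penalties satisfying Assumption 3, and weights with $\liminf\eta/\delta=0$. The linear functional $w\mapsto\eta^{-1}\Delta_h^4c(\frac12)$ on $C[0,1]$ has norm $\asymp h^2/\eta=(\delta/\eta)^{1/2}$. These norms are unbounded along a sequence $\epsilon\to0$. By the Banach–Steinhaus theorem, so are the values at every $w$ in a residual set. By Theorem 1, locally uniform convergence then fails for a residual set of positive continuous functions $w$.

## VII. CONCLUSIONS AND FUTURE WORKS

On a regular arc, locally uniform convergence of the penalized controls is decided by a single comparison: the modulus $\omega$ of the price at the scale $(\eta\delta)^{1/(2r)}$ against the input weight $\eta$. With equal weights, a steeper output penalty demands a smoother price. Giving the input penalty the weight $\epsilon^{1/(p+1)}$ removes this demand.

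The criterion is exact for locally uniform convergence. For convergence in $L^1$ on the arc, Theorems 2 and 3 show that $k^*$ is still the critical order, but they do not classify every individual price. That classification remains open, as does the behavior at junction times.

## APPENDIX

### A. Proof of Lemma 1

The functional in (4) is strictly convex, lower semicontinuous and finite at $u^\circ$. The set $U^{\rm ad}$ is weakly compact in $L^2$. So there is a unique minimizer.

Following [1], move along the segment from $u_\epsilon$ to $u^\circ$. The derivative at $u_\epsilon$ is nonnegative. Monotone convergence of the difference quotients gives
$$\int_0^1\lambda_\epsilon(y_\epsilon-y^\circ)+\sigma_\epsilon(u_\epsilon-u^\circ)\,dt\le J'(u_\epsilon)(u^\circ-u_\epsilon)\lesssim1,$$
with the convention $\gamma'(\pm1)=\pm\infty$. For either penalty, and $|z^\circ|\le1-\beta_0$, one has $\gamma'(z)(z-z^\circ)\ge\frac12\beta_0|\gamma'(z)|-O(1)$. Hence $\lambda_\epsilon$ and $\sigma_\epsilon$ are bounded in $L^1$. In particular $|u_\epsilon|<1$ almost everywhere.

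The output is Lipschitz, and $|\gamma_y'(y)|\gtrsim(1-|y|)^{-1}$ near $\pm1$. Integrability of $\lambda_\epsilon$ therefore excludes contact with the bounds, as in [7]. Variations supported in $\{|u_\epsilon|\le1-1/n\}$ now give (5).

Compare $u_\epsilon$ with $(1-s)u^*+su^\circ$, and let $\epsilon\to0$, then $s\to0$. This gives $\limsup J(u_\epsilon)\le J(u^*)$. Uniqueness implies $u_\epsilon\to u^*$ weakly-$*$, hence $y_\epsilon\to y^*$ uniformly.

Extract a subsequence along which $\lambda_\epsilon$ and $|\lambda_\epsilon|$ converge weakly-$*$, the former to $\mu$. Then $S^*\lambda_\epsilon\to S^*\mu$ boundedly, outside the atoms of the limit of $|\lambda_\epsilon|$. By (5), $\sigma_\epsilon\to\sigma^*$ in $L^1$. For measurable $v$ and continuous $z$, both of supremum norm less than $1$, convexity gives
$$\sigma_\epsilon(v-u_\epsilon)\le\eta\big(\gamma_u(v)-\gamma_u(0)\big),\qquad\lambda_\epsilon(z-y_\epsilon)\le\epsilon\big(\gamma_y(z)-\gamma_y(0)\big).$$
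In the limit, $\int\sigma^*(v-u^*)\le0$ and $\int(z-y^*)\,d\mu\le0$. So $\mu$ is a multiplier.

### B. Proof of Lemma 2

By (2), $u_\epsilon-u^*=(L+W)(y_\epsilon-y^*)$. This gives the first equation in (6), with $a_\epsilon=u^*+W(y_\epsilon-y^*)$.

For $\phi\in C_c^\infty(I)$, one has $S(L+W)\phi=\phi$. Testing (5) against $(L+W)\phi$ gives $(L^*+W^*)(c+\sigma_\epsilon)+\nu_\epsilon=0$ on $I$. Using (5) again, we obtain the second equation, with
$$e_\epsilon=W^*S^*\nu_\epsilon-q_y(\cdot,y_\epsilon).$$
The operator $S^*$ maps $L^1$ into $W^{r-1,\infty}$, the operator $W^*$ gains one more derivative, and $y_\epsilon$ is bounded in $W^{r,\infty}$. So $e_\epsilon$ is bounded in $W^{r,\infty}$.

For any multiplier $\mu$, one has $\sigma^*=0$ on $I$ because $|u^*|<1$. The same test shows that $\mu$ has on $I$ the continuous density
$$-L^*c+W^*S^*\big(\mu+q_y(\cdot,y^*)\big)-q_y(\cdot,y^*).$$
Along each subsequence provided by Lemma 1, $-L^*c+e_\epsilon$ tends uniformly on $K$ to such a density, which is positive, and $\sigma_\epsilon\to0$ in $L^1(I)$. Every sequence has such a subsequence, so the remaining claims follow.

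### C. Proof of Proposition 1

*1) Two pointwise inequalities:* The values of $\bar d/\delta$ lie in a fixed compact subset of $(0,\infty)$. Take a compact interval that is a neighborhood of this set, on which $-G'\asymp1$. If $d/\delta$ lies in that interval, then $|\tilde d|\asymp\delta|\tilde\lambda|$. Otherwise monotonicity gives both $|\tilde d|\gtrsim\delta$ and $|\tilde\lambda|\gtrsim1$. In either case,
$$|\tilde d|+\delta|\tilde\lambda|\lesssim\Pi+(\delta\Pi)^{1/2}.\tag{16}$$

By (11), $|\bar\sigma|+\eta\lesssim M$. Suppose that $|\tilde\sigma|\ge C_1M$, with $C_1$ large. Then $u_\epsilon$ has the sign of $\tilde\sigma$, and $|\psi(u_\epsilon)|\ge\psi(1-\beta/2)$. Since $|\bar u|\le1-\beta$, this gives $\tilde\sigma\tilde u\ge\beta|\tilde\sigma|/2$. As $|\tilde u|\le2$, we have everywhere on $K_2$
$$\tilde\sigma\tilde u\ge\tfrac12\beta|\tilde\sigma|-3C_1M.\tag{17}$$

*2) Passing from one scale to the next:* Let $t_0\in K_1$ and $P_R=[t_0-R,t_0+R]$. Fix $R_0$ such that all the intervals $P_{R_0}$ lie in $K_2$. For $R\le R_0$, put
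$$E(R)=\langle\Pi\rangle_{P_R}+\langle\tilde\sigma\rangle_{P_R},\qquad N(R)=\sum_{j<r}R^{j-r}\|\tilde d^{(j)}\|_{P_R},$$
$$V(R)=\min\{R^r,\ R^{2r}/\delta\}.$$
Take $0\le\zeta\le1$ equal to $1$ on $P_{R/2}$ and supported in $P_R$, with $|\zeta^{(j)}|\lesssim R^{-j}$. Then $|[L,\zeta]\tilde d|\lesssim N(R)$. Equations (12) and (17) give
$$E(R/2)\le C_2\big(N(R)E(R)+M\big).\tag{18}$$

Suppose that $E(R)\le\theta_1V(R)$, with $\theta_1\le1$. By (16) and Jensen's inequality, $\langle\tilde d\rangle_{P_R}\lesssim\theta_1^{1/2}R^r$. Since $|L\tilde d|\le2$, inequality (7) gives
$$N(R)\lesssim\theta+C_\theta\theta_1^{1/2}.$$
Fix $\theta$, and then $\theta_1$, so small that this implies $C_2N(R)\le2^{-2r-1}$. Since $V(R)\le2^{2r}V(R/2)$, inequality (18) becomes
$$E(R/2)\le\tfrac12\theta_1V(R/2)+C_2M.$$
Thus the bound $E\le\theta_1V$ passes from $R$ to $R/2$ whenever $\theta_1V(R/2)\ge2C_2M$.

*3) First and last scales:* On $K_2$, $\tilde d\to0$ uniformly, $\tilde\lambda$ is bounded in $L^1$, and $\tilde\sigma\to0$ in $L^1$. So $E(R_0)\to0$ uniformly in $t_0$, whereas $V(R_0)=R_0^r$ for small $\epsilon$. The induction therefore starts at $R_0$.

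Let $R_1$ be the smallest number of the form $2^{-n}R_0$ with $\theta_1V(R_1)\ge2C_2M$. Then $V(R_1)\asymp M$. Since $M\lesssim\delta$, this gives $R_1^r\asymp(M\delta)^{1/2}$. The induction yields $E(R_1)\lesssim M$ and $N(R_1)\lesssim1$.

The bound on $N(R_1)$ gives $|\tilde d(t_0)|\lesssim(M\delta)^{1/2}$. By (16), $\langle\tilde\lambda\rangle_{P_{R_1}}\lesssim(M/\delta)^{1/2}\lesssim1$, which bounds the mean of $\lambda_\epsilon$. Finally, (8) gives
$$|\tilde\sigma(t_0)|\lesssim M+(M\delta)^{1/2}(M/\delta)^{1/2}\lesssim M.$$
Since $|\bar\sigma|\lesssim M$, the proposition follows.

### D. Proof of Proposition 3

Take $H=h$ and $M=\eta$. Then $\vartheta=\omega(h;K')/\eta\le\vartheta_0$. Put $\alpha=\vartheta+\rho_\epsilon$. By Proposition 1, $\psi(u_\epsilon)$ is bounded on $K_1$. So $u_\epsilon$ and $\bar u$ stay in a fixed compact interval on which $\psi'\asymp1$. By (11),
$$\tilde\sigma/\eta=\psi(u_\epsilon)-\psi(\bar u)+O(\alpha).\tag{19}$$
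By Proposition 2, $|\tilde\lambda|\asymp|\tilde d|/\delta$ on $K_1$. Hence the function
$$f=\tilde\sigma^2/\eta+\eta\tilde u^2+\tilde d^2/\delta$$
satisfies $f\le C_3(\Pi+\tilde\sigma\tilde u)+C_4\eta\alpha^2$. Proposition 1 also gives $f\lesssim\eta$.

Let $t_0\in K$ and $F_n=\int_{P_{nh}}f$. This is defined for $n\le n_1$, where $n_1\asymp1/h$ and $P_{n_1h}\subset K_1$. For $1\le n<n_1$, take $0\le\zeta\le1$ equal to $1$ on $P_{nh}$ and supported in $P_{(n+1)h}$, with $|\zeta^{(j)}|\lesssim h^{-j}$.

The commutator in (12) is supported on two intervals of length $h$. On them, (9) gives
$$\|[L,\zeta]\tilde d\|_{L^2}\lesssim\|\tilde u\|_{L^2}+h^{-r}\|\tilde d\|_{L^2}.$$
Since $\eta h^{-2r}=1/\delta$, the right-hand side of (12) is $O(F_{n+1}-F_n)$. Therefore
$$F_n\le C_5\big(F_{n+1}-F_n+nh\eta\alpha^2\big).$$
With $\theta_2=C_5/(1+C_5)<1$, this reads $F_n\le\theta_2(F_{n+1}+nh\eta\alpha^2)$. Iterating gives
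$$F_1\lesssim\theta_2^{\,n_1}\eta+h\eta\alpha^2\lesssim h\eta\alpha^2,$$
because $\alpha\ge\delta\gtrsim h^r$ and $\theta_2^{\,n_1}$ is exponentially small in $1/h$.

By the Cauchy–Schwarz inequality, $\langle\tilde\sigma\rangle_{P_h}\lesssim\eta\alpha$ and $\langle\tilde\lambda\rangle_{P_h}\lesssim(\eta/\delta)^{1/2}\alpha$. Inequality (8) then gives $|\tilde\sigma(t_0)|\lesssim\eta\alpha$. By (19) and (11), $|u_\epsilon(t_0)-u^*(t_0)|\lesssim\alpha$, uniformly in $t_0\in K$. ■
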